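# Collision-Free Straight-Line Motion at Near-Optimal Bottleneck Cost for Any Number of Separated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interchangeable agents move along straight lines in synchrony, the assignment alone decides how far they travel and how close they come. Minimising the sum of squared distances keeps the agents apart, but can lengthen the longest trip by an unbounded factor. Minimising the longest trip, the bottleneck, can bring them arbitrarily close. We determine the order of this trade-off. Consider an obstacle-free Euclidean space of dimension $d$, with initial positions at least $\Delta$ apart and destinations at least $\Delta$ apart. For every $0<\varepsilon\le1$, we prove that some assignment is within a factor $1+\varepsilon$ of the optimal bottleneck and keeps all agents at least $c_d\sqrt\varepsilon\,\Delta$ apart. The constant $c_d>0$ depends only on the dimension, and the order $\sqrt\varepsilon$ is best possible for $d\ge2$. For sufficiently separated agents, this gives local collision avoidance constraints that need no robustness margin. We also treat arbitrary norms and continuous distributions. The main theorem is an existence result. We give a polynomial-time version whose clearance guarantee is smaller by a factor $O(\sqrt{\log n})$ for $n$ destinations.

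## I. Introduction

A team of interchangeable agents that changes formation must decide which agent goes where. If the agents move in parallel, the completion time is governed by the longest trip, which leads to the Bottleneck Assignment Problem (BAP). The usual alternative is to minimise a sum of costs in a Linear Sum Assignment Problem (LSAP). Both are surveyed in [1].

Collisions are often resolved after the assignment has been chosen, for instance by delaying agents [2] or by sending them to different altitudes [3]. In [4], well-separated discs are routed through a grid in a time within a constant factor of the bottleneck. The guarantees in [5], [6] allow obstacles but concern total path length.

We follow a different line of work, in which the assignment itself prevents collisions. Suppose that the initial positions, and likewise the destinations, are at least $\Delta$ apart. It is shown in [7] that the LSAP with squared distances keeps synchronised straight-line trajectories $\Delta/\sqrt2$ apart, and this guarantee is used for very large teams in [8]. However, with $n$ destinations the longest trip can exceed the optimum by a factor of order $\sqrt n$. In [9] the bottleneck is optimal and collisions are avoided, but the agents are points. Wood, Khoo, Michael, Manzie and Shames [10] combine an optimal bottleneck with agents of finite size, in an arbitrary metric. They require every robustness margin of a lexicographic assignment to exceed the safety distance. Spacing the agents out does not ensure this. With two agents at opposite corners of a square and destinations at the other two corners, the first margin is zero at every scale.

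The question left by these works is whether separation alone, by an amount independent of the size of the team, permits safe straight-line motion with a nearly optimal bottleneck. Our main contribution is a positive answer in obstacle-free normed spaces of fixed dimension. In the Euclidean case, a factor $1+\varepsilon$ in the bottleneck buys a clearance of order $\sqrt\varepsilon\,\Delta$, and in dimension at least two no better order is possible. No LSAP whose cost is a fixed, strictly increasing function of distance has such a guarantee. We therefore change the optimality conditions of the LSAP. Each level of its dual potentials is attached to one short edge, and is discounted with the distance from that edge.

Two ingredients have classical origins. Deriving separation from an exchange inequality is the Monge–Mather shortening principle [11, Ch. 8]; see [12] for power-type costs. Nonlinear prices and fixed-point existence proofs are familiar from assignment markets [13], [14]. The new element is a discount that is determined by the potentials themselves and bounds every assigned distance uniformly. By comparison, the estimates of maximal displacement in [15], [16] depend on how the mass is distributed.

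Section II states the problem. Section III constructs the assignment, and Section IV derives the collision avoidance guarantees. Section V gives examples that show their sharpness, and Section VI concludes.

## II. Problem Formulation

There are $m\ge2$ agents, $\mathcal A=\{1,\dots,m\}$, with initial positions $x_i\in\mathbb R^d$. There are $n$ tasks, $\mathcal T=\{1,\dots,n\}$, with destinations $y_j\in\mathbb R^d$, where $1\le n\le m$. The space has no obstacles. Distances are measured in a norm $\|\cdot\|$, which we write as $|\cdot|$ when it comes from an inner product.

An *assignment* is a set $\Pi\subset\mathcal A\times\mathcal T$ that contains each task exactly once and each agent at most once. Its bottleneck and the optimal bottleneck are

$$\operatorname{bot}(\Pi):=\max_{(i,j)\in\Pi}\|x_i-y_j\|,\qquad B:=\min_\Pi\operatorname{bot}(\Pi).$$

**Definition 1 (Clearance).** At progress $\theta\in[0,1]$, the nominal position of agent $i$ is $r_i(\theta)=(1-\theta)x_i+\theta y_j$ if $(i,j)\in\Pi$, and $r_i(\theta)=x_i$ if $i$ is unassigned. The *clearance* of $\Pi$ is the minimum of $\|r_i(\theta)-r_{i'}(\theta)\|$ over all $\theta$ and all $i\ne i'$.

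We bound the clearance through a stronger, scale-free property.

**Definition 2 (Separating assignment).** For $0<c\le1$, an assignment $\Pi$ is *$c$-separating* if, for all $\theta\in[0,1]$ and $(i,j)\in\Pi$,

$$\|r_i(\theta)-r_{i'}(\theta)\|\ge c\big((1-\theta)\|x_i-x_{i'}\|+\theta\|y_j-y_{j'}\|\big)\tag{1}$$

for every $(i',j')\in\Pi$, and $\|r_i(\theta)-x_{i'}\|\ge c\|x_i-x_{i'}\|$ for every unassigned agent $i'$.

**Assumption 1.** There is a $\Delta>0$ with $\|x_i-x_{i'}\|\ge\Delta$ for $i\ne i'$ and $\|y_j-y_{j'}\|\ge\Delta$ for $j\ne j'$.

No separation between initial positions and destinations is required. Under Assumption 1, a $c$-separating assignment has clearance at least $c\Delta$. Where the assumption is not invoked, points may coincide.

**Problem 1.** Given $\varepsilon\in(0,1]$, find the order of the largest $c$ such that every instance satisfying Assumption 1, whatever $m$ and $n$, has an assignment with $\operatorname{bot}(\Pi)\le(1+\varepsilon)B$ and clearance at least $c\Delta$.

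We use two standard facts. By comparison of volumes, a ball of radius $R$ in a $D$-dimensional normed space has a $\delta$-net of at most $(1+2R/\delta)^D$ points. It therefore splits into at most $(1+4R/\delta)^D$ *cells* of diameter at most $\delta$. In an inner product space,

$$|x'-y|^2+|x-y'|^2=|x-y|^2+|x'-y'|^2+2(x'-x)\cdot(y'-y).\tag{2}$$

## III. Task Assignment

Fix a solution of the BAP and number the agents so that it is $\{(k,k):k\in\mathcal T\}$. Thus $\|x_k-y_k\|\le B$ for all $k\in\mathcal T$. Fix also costs $h_{ij}\ge0$ and a discount rate $\kappa\ge0$, and put

$$\rho^k_{ij}:=\exp\big(-\kappa\|x_i-x_k\|-\kappa\|y_j-y_k\|\big).$$

### A. Discounted Equilibria

Consider potentials $\varphi\in[0,\infty)^m$ and $\psi\in[0,\infty)^n$. The pair $(i,j)$ spans the possibly empty interval of levels $I_{ij}:=\{\lambda:\varphi_i\le\lambda<\psi_j\}$. The *anchor* $k(\lambda)$ of a level $\lambda\ge0$ is the least $k\in\mathcal T$ with $\lambda\in I_{kk}$. If there is none, we set $k(\lambda)=1$. The discounted potential difference is

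$$\Omega_{ij}:=\int_{I_{ij}}\rho_{ij}^{k(\lambda)}\,d\lambda .$$

**Definition 3 (Equilibrium assignment).** We call $\Pi$ an *equilibrium assignment* if there are potentials such that

- (a) $\Omega_{ij}\le h_{ij}$ for all $(i,j)\in\mathcal A\times\mathcal T$;
- (b) $\Omega_{ij}=h_{ij}$ and $\varphi_i\le\psi_j$ for all $(i,j)\in\Pi$;
- (c) $\varphi_i=0$ for all unassigned agents $i$.

For $\kappa=0$ these are the optimality conditions of the LSAP. In that case, potential differences can accumulate along a chain of short edges until they pay for one very long edge. For $\kappa>0$, distant parts of such a chain contribute little.

**Proposition 1 (Proof in Appendix A).** *An equilibrium assignment always exists. For $\kappa=0$, every minimiser of $\sum_{(i,j)\in\Pi}h_{ij}$ is an equilibrium assignment.*

An LSAP solution cannot be improved by exchanging two destinations, or by substituting an unassigned agent. Both properties survive discounting, up to factors that are close to one for nearby agents and nearby destinations.

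**Proposition 2 (Proof in Appendix B).** *Let $\Pi$ be an equilibrium assignment and $(i,j)\in\Pi$. For every $(i',j')\in\Pi$ there are $P,Q>0$ with $|\ln P|\le3\kappa\|x_i-x_{i'}\|$ and $|\ln Q|\le3\kappa\|y_j-y_{j'}\|$ such that*

$$h_{ij}+PQ\,h_{i'j'}\le P\,h_{i'j}+Q\,h_{ij'}.\tag{3}$$

*For every unassigned agent $i'$,*

$$h_{ij}\le e^{\kappa\|x_i-x_{i'}\|}\,h_{i'j}.\tag{4}$$

### B. Bound on the Bottleneck

The cost of an assigned pair can be split among the anchors, so that any group of anchors is controlled by a single cost.

**Lemma 1.** *Let $\Pi$ be an equilibrium assignment and $(i,j)\in\Pi$. There are numbers $\ell_k\ge0$ with*

$$h_{ij}=\sum_{k\in\mathcal T}\ell_k\,\rho^k_{ij},\tag{5}$$

*such that every non-empty $S\subseteq\mathcal T$ contains indices $k^-,k^+$ satisfying*

$$\sum_{k\in S}\ell_k\,\rho^k_{i'j'}\le h_{i'j'}\quad\text{for all }i'\in\{i,k^-\},\ j'\in\{j,k^+\}.\tag{6}$$

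*Proof.* Let $\lambda\in I_{ij}$. By (b) and (c), every agent with potential above $\lambda$ is assigned to a task with potential above $\lambda$. Task $j$ also has potential above $\lambda$, while its agent does not. So more tasks than agents have potential above $\lambda$, and some $k\in\mathcal T$ satisfies $\varphi_k\le\lambda<\psi_k$. In particular, this holds for $k=k(\lambda)$.

Let $\ell_k$ be the measure of $E_k:=\{\lambda\in I_{ij}:k(\lambda)=k\}$. Then (5) follows from (b), and we have just shown that $E_k\subseteq I_{ij}\cap I_{kk}$. Let $k^-$ minimise $\varphi_k$ and $k^+$ maximise $\psi_k$ over $S$. The sets $E_k$, $k\in S$, are disjoint subsets of $I_{i'j'}$, so (a) gives (6). ∎

A suitable grouping removes all dependence on the number of agents. Define

$$K_d:=148\,e^4\,1157^{2d}\,(4d+2)!\,,\qquad\text{so that }\ln K_d=O(d\ln 2d).$$

**Proposition 3 (Proof in Appendix C).** *Let the norm be Euclidean and $B=1$. Let $q\ge4$, $h_{ij}=|x_i-y_j|^q$ and $\kappa=\sqrt q/17$. Then every equilibrium assignment satisfies $\operatorname{bot}(\Pi)\le K_d^{2/q}$.*

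## IV. Collision Avoidance

### A. Sufficient Conditions for Separation

The following shortening lemma tolerates the factors in (3) and (4).

**Lemma 2.** *Let $q\ge4$, $\gamma\ge0$ and $L>0$ be such that $c:=(\sqrt q-\sqrt2\,\gamma L)/q>0$. In an inner product space, let $|x-y|\le L$ and $a=x'-x$.*

*(i) Let $|x'-y'|\le L$ and $b=y'-y$. Suppose that*

$$|x-y|^q+PQ\,|x'-y'|^q\le P\,|x'-y|^q+Q\,|x-y'|^q\tag{7}$$

*with $|\ln P|\le\gamma|a|$ and $|\ln Q|\le\gamma|b|$. Then $|(1-\theta)a+\theta b|\ge c\big((1-\theta)|a|+\theta|b|\big)$ for all $\theta\in[0,1]$.*

*(ii) Suppose that $|x-y|^q\le e^{\gamma|a|}|x'-y|^q$. Then $|z-x'|\ge c|a|$ for every $z$ on the segment from $x$ to $y$.*

*Proof.* (i) Since $c\le1/2$, we may assume $a,b\ne0$. Put $u_1=-a/|a|$, $u_2=b/|b|$ and $\sigma=|u_2-u_1|/2$, so that $u_1\cdot u_2=1-2\sigma^2$. If $\sigma>0$, the components of $a$ and $b$ along the unit vector $(u_2-u_1)/(2\sigma)$ are $\sigma|a|$ and $\sigma|b|$. It therefore suffices to show that $\sigma\ge c$.

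Assume that $\sigma<c$. Then $a\cdot b<0$, and (2) shows that $|x'-y|$ and $|x-y'|$ are at most $\sqrt2L$. On the rectangle $[0,|a|]\times[0,|b|]$ define

$$v=y-x+t_1u_1+t_2u_2,\qquad G(t_1,t_2)=P^{t_1/|a|}\,Q^{t_2/|b|}\,|v|^q .$$

At the corners, $v$ equals $y-x$, $y-x'$, $y'-x$ and $y'-x'$. Hence $|v|\le\sqrt2L$ throughout. The function $G$ is twice continuously differentiable, and (7) states that $\iint\partial_1\partial_2G\le0$.

At a point where $v\ne0$, set $\eta_l=u_l\cdot v/|v|$, $\alpha_1=|v|\ln P/|a|$ and $\alpha_2=|v|\ln Q/|b|$. Differentiation gives

$$H:=\frac{|v|^2\,\partial_1\partial_2G}{G}=(q\eta_1+\alpha_1)(q\eta_2+\alpha_2)-2q\eta_1\eta_2+q(1-2\sigma^2).$$

Write $\eta_\pm=(\eta_1\pm\eta_2)/2$ and $\alpha_\pm=(\alpha_1\pm\alpha_2)/2$. Then $|\eta_-|\le\sigma$ and $|\alpha_+|+|\alpha_-|=\max_l|\alpha_l|\le\sqrt2\gamma L$, and

$$H=q+\big[(q\eta_++\alpha_+)^2-2q\eta_+^2\big]-\big[(q^2-2q)\eta_-^2+2q\eta_-\alpha_-+\alpha_-^2+2q\sigma^2\big].$$

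The first bracket is at least $-\alpha_+^2$, because $2q\eta_+^2\le\frac12(q\eta_+)^2\le(q\eta_++\alpha_+)^2+\alpha_+^2$. The second is at most $(q\sigma+|\alpha_-|)^2$. Thus

$$H\ge q-(q\sigma+\sqrt2\gamma L)^2>0.$$

Since $v\neq0$ almost everywhere, $\iint\partial_1\partial_2G>0$, a contradiction.

(ii) The hypothesis gives $|x'-y|\ge(1-\gamma|a|/q)|x-y|\ge|x-y|-\gamma L|a|/q$. On the other hand,

$$|x'-y|\le|z-x'|+|x-y|-|z-x|\le2|z-x'|+|x-y|-|a|.$$

Hence $|z-x'|\ge\frac12(1-\gamma L/q)|a|\ge c|a|$. ∎

### B. Separating Assignments with Near-Optimal Bottleneck

We can now prove the main result.

**Theorem 1.** *Let the norm be Euclidean and $0<\varepsilon\le1$. Every instance in $\mathbb R^d$ has an assignment $\Pi$ with $\operatorname{bot}(\Pi)\le(1+\varepsilon)B$ that is $c$-separating for*

$$c=\sqrt{\frac{\ln(1+\varepsilon)}{8\ln K_d}} .\tag{8}$$

*Under Assumption 1 its clearance is at least $c\Delta$. For $d\le3$ we have $c\ge\sqrt\varepsilon/30$.*

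*Proof.* If $B=0$, the BAP solution moves no agent and is $1$-separating. Otherwise rescale so that $B=1$. Put $q=2\ln K_d/\ln(1+\varepsilon)\ge4$, and choose $h_{ij}$ and $\kappa$ as in Proposition 3. By Propositions 1 and 3 there is an equilibrium assignment with $\operatorname{bot}(\Pi)\le1+\varepsilon\le2$.

By Proposition 2, the hypotheses of Lemma 2 hold with $L=2$ and $\gamma=3\kappa$. Part (i) applies to any two assigned agents, and part (ii) to an assigned and an unassigned agent. Since $\sqrt2\gamma L=6\sqrt{2q}/17\le\sqrt q/2$, the assignment is $1/(2\sqrt q)$-separating, which is (8). The last claim follows from $\ln K_3<76.6$ and $\ln(1+\varepsilon)\ge\varepsilon\ln2$. ∎

Together with the example in Section V-A, this solves Problem 1 for Euclidean distances and $d\ge2$. Independence of the number of agents holds in every norm.

**Theorem 2.** *For every $d$ there is a constant $c_d'>0$ with the following property. For any norm on $\mathbb R^d$ and $0<\varepsilon\le1$, every instance has an assignment with $\operatorname{bot}(\Pi)\le(1+\varepsilon)B$ that is $c$-separating for $c=c_d'\,\varepsilon/\sqrt{\ln(2/\varepsilon)}$.*

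*Proof.* As before, assume $B=1$. Put $\delta=\varepsilon/8$. By John's theorem [17] there is an inner product norm with $|v|\le\|v\|\le\sqrt d\,|v|$. Let $\Xi$ be a $\delta$-net of the dual unit ball with at most $(3/\delta)^d$ elements. For $\xi\in\Xi$, define an inner product norm by $|v|_\xi^2=\xi(v)^2+\delta|v|^2$. Then

$$\sqrt{\delta/d}\,\|v\|\le|v|_\xi\le(1+\delta)\|v\|,\qquad\max_{\xi\in\Xi}|v|_\xi\ge(1-\delta)\|v\|.\tag{9}$$

Let

$$\Gamma=e^3(2d)!\,(75/\delta^3)^d,\qquad q=\max\Big\{\frac{\ln\Gamma}{\ln(1+\delta)},\ \frac{400d}{\delta}\Big\}.$$

Take an equilibrium assignment $\Pi$ for $\kappa=1$ and $h_{ij}=\sum_\xi|x_i-y_j|_\xi^q$.

Fix $(i,j)\in\Pi$ and let $z_k=(x_k-x_i,\,y_k-y_j)$, measured in the norm $\|(a,b)\|=\|a\|+\|b\|$. For each integer $N\ge1$, split the indices with $N-1\le\|z_k\|<N$ into at most $(5N/\delta)^{2d}$ groups, using cells of diameter at most $\delta$. Within a group, $\|x_{k^-}-y_{k^+}\|\le1+\delta$ and $\rho^k_{ij}\le e^{2-N}\rho^k_{k^-k^+}$. Lemma 1 and (9) give

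$$\big((1-\delta)\|x_i-y_j\|\big)^q\le\sum_{N\ge1}e^{2-N}\Big(\frac{5N}\delta\Big)^{2d}\Big(\frac3\delta\Big)^d(1+\delta)^{2q}\le\Gamma(1+\delta)^{2q}.$$

Here we used $\sum_{N\ge1}N^le^{-N}\le e\int_0^\infty t^le^{-t}dt=e\,l!$. Hence $\operatorname{bot}(\Pi)\le(1+\delta)^3/(1-\delta)\le1+\varepsilon$.

Each instance of (3) or (4) is a sum over $\xi$, so it holds for at least one summand. Apply Lemma 2 in that norm $|\cdot|_\xi$, with $\gamma=3\sqrt{d/\delta}$ and $L=9/4$. Since $\sqrt2\gamma L\le10\sqrt{d/\delta}\le\sqrt q/2$, its conclusion holds with constant $1/(2\sqrt q)$. Converting back by (9) shows that $\Pi$ is $\frac13\sqrt{\delta/(dq)}$-separating. Finally, $q$ is at most $\ln(2/\varepsilon)/\varepsilon$ times a constant that depends only on $d$. ∎

These proofs use a fixed point, which we do not know how to compute in polynomial time. Without discounting, the same lemmas give an efficient method with a logarithmic loss. Powers of distances have been used before to discourage collisions, for example in [18].

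**Theorem 3.** *Let the norm be Euclidean and $q\ge4$. Every minimiser $\Pi$ of $\sum_{(i,j)\in\Pi}|x_i-y_j|^q$ is $1/\sqrt q$-separating. If the destinations can be split into $N$ sets of diameter at most $\delta B$, then $\operatorname{bot}(\Pi)\le(1+\delta)N^{1/q}B$.*

*Proof.* By Proposition 1, $\Pi$ is an equilibrium assignment for $\kappa=0$. Proposition 2 and Lemma 2 with $\gamma=0$ give the first claim. For each of the $N$ sets, $|x_{k^-}-y_{k^+}|\le(1+\delta)B$. By Lemma 1, every assigned cost is at most $N((1+\delta)B)^q$. ∎

**Remark 1.** Take $\delta=0$, $N=n$ and $q=\max\{4,\ln n/\ln(1+\varepsilon)\}$. Under Assumption 1, a single LSAP, solvable in $O(m^3)$ arithmetic operations [1], then gives bottleneck at most $(1+\varepsilon)B$ and clearance $\Omega(\Delta\sqrt{\varepsilon/\ln 2n})$. If the destinations lie in a ball of radius $RB$, the choice $\delta=\varepsilon/3$ replaces $\ln2n$ by $d\ln(2+R/\varepsilon)$. The efficient guarantee is thus also independent of $n$ when the width of the target formation is at most a fixed multiple of $B$.

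### C. Local Constraints and Completion Time

As in [10], two agents are safe if their actual positions $p_i(t)$ are more than a safety distance $s$ apart. We obtain a convex safe set for each agent from its own endpoints and a shared schedule.

**Corollary 1.** *Let Assumption 1 hold, let $\Pi$ and $c$ be as in Theorem 1 or 2, and suppose that $s<c\Delta$.*

*(i) For any schedule $\theta:[0,T]\to[0,1]$, no two agents collide as long as*

$$p_i(t)\in\mathcal L_i(t):=\Big\{p:\|p-r_i(\theta(t))\|<\tfrac12(c\Delta-s)\Big\}\quad\text{for all }i\in\mathcal A.$$

*(ii) Suppose that the agents start and finish at rest, and share bounds on the norms of their velocity and acceleration. Then the tasks can be completed without collisions within $1+\varepsilon$ times the least time achievable when collisions are ignored.*

*Proof.* Part (i) is the triangle inequality. For (ii), assume $B>0$. Let $w:[0,T^*]\to[0,B]$ be the fastest admissible rest-to-rest motion over distance $B$ on a line, which has a triangular or trapezoidal speed profile. In any plan some agent is displaced by at least $B$. Projecting its motion with a functional of norm one that attains this displacement shows that the plan takes time at least $T^*$. Under the schedule $\theta(t)=w(t/(1+\varepsilon))/B$, all nominal trajectories respect both bounds, since their lengths are at most $(1+\varepsilon)B$. ∎

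### D. Continuous Distributions

Because (8) does not involve $n$, Theorem 1 passes to the limit. The result is a shortening principle for near-optimal $L^\infty$ transport, with a constant that is independent of the measures.

**Corollary 2.** *Let $0<\varepsilon\le1$. Suppose that two Borel probability measures on Euclidean $\mathbb R^d$ have a coupling supported in $\{|x-y|\le W\}$. Then they have a coupling supported in $\{|x-y|\le(1+\varepsilon)W\}$ such that any two points $(x,y),(x',y')$ of its support satisfy*

$$|(1-\theta)(x-x')+\theta(y-y')|\ge c\big((1-\theta)|x-x'|+\theta|y-y'|\big)$$

*for all $\theta\in[0,1]$, with $c$ given by (8).*

*Proof.* The given coupling is a weak limit of empirical measures on points of its support. Rematch each of these finite samples by Theorem 1. The marginals are unchanged, so the new measures are tight, and a subsequence converges to a coupling of the given measures. Each point in the support of the limit is a limit of support points along this subsequence. Both inequalities are therefore inherited. ∎

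## V. Case Studies

### A. Two Agents: The Order of the Clearance Is Optimal

For $\alpha,\beta>0$ let

$$x_1=(-\alpha,-\beta),\quad x_2=(\alpha,\beta),\quad y_1=(1-\alpha,\beta),\quad y_2=(1+\alpha,-\beta).$$

In the Euclidean and maximum norms, Assumption 1 holds with $\Delta=\|(2\alpha,2\beta)\|\ge2\beta$. The assignment $\Pi=\{(1,1),(2,2)\}$ has displacements $(1,\pm2\beta)$. At $\theta=1/2$ its agents are at distance $2\alpha\le(\alpha/\beta)\Delta$. The only other assignment has bottleneck $1+2\alpha$.

For the Euclidean norm and $0<\varepsilon\le1$, take $\beta=\sqrt\varepsilon$ and $\alpha=5\varepsilon/2$. Then

$$(1+\varepsilon)B\le(1+\varepsilon)\sqrt{1+4\varepsilon}<(1+\varepsilon)(1+2\varepsilon)\le1+2\alpha .$$

So $\Pi$ is the only assignment within a factor $1+\varepsilon$ of the optimum, and its clearance is at most $\frac52\sqrt\varepsilon\,\Delta$. The example embeds in every dimension $d\ge2$. In the plane and in space, the answer to Problem 1 thus lies between $\sqrt\varepsilon/30$ and $5\sqrt\varepsilon/2$.

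For the maximum norm, take $\beta=1/2$ and $\alpha=\varepsilon$. Again $\Pi$ is forced, and its clearance is at most $2\varepsilon\Delta$. Theorem 2 is therefore optimal for this norm up to a factor of order $\sqrt{\ln(2/\varepsilon)}$.

### B. A Long Chain: A Fixed Cost Function Does Not Suffice

Take integers $L\ge2$ and $H\ge1$. Let $z_0,\dots,z_n$, with $n=2H+L$, be the consecutive lattice points on the path

$$(0,0)\to(0,H)\to(L,H)\to(L,0)$$

in the Euclidean plane. Put $m=n$, $x_k=z_{k-1}$ and $y_k=z_k$. Then $B=\Delta=1$.

Consider an LSAP with cost $f(|x_i-y_j|)$, where $f$ is strictly increasing and, without loss of generality, $f(0)=0$. Moving only the first agent, directly to $z_n$, costs $f(L)$. Every assignment contains a chain of moves from $z_0$ to $z_n$. If all moves are shorter than $L$, this chain must visit the top of the path. It then has more than $2H/L$ moves, each costing at least $f(1)$. For large $H$, every minimiser therefore has bottleneck at least $L$, and $L$ is arbitrary.

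For $f(r)=r^q$ with $q\ge1$, the chain costs at least its length $2H$, so $2H>L^q$ suffices. For fixed $q$, the bottleneck can thus be of order $n^{1/q}$. This matches Theorem 3, and for $q=2$ it gives the factor $\sqrt n$ mentioned in the Introduction.

Discounting removes this effect. With the parameters of Proposition 3 and $q\ge289$, the potentials $\varphi_k=k-1$ and $\psi_k=k$ make $\{(k,k)\}$ an equilibrium assignment for every $H$. Indeed, $\Omega_{kk}=1$, and $\Omega_{ij}=0$ for $j<i$. For $j>i$,

$$\Omega_{ij}\le\sum_{z\in\mathbb Z^2}e^{-|z|}<9<2^{q/2}\le h_{ij}.$$

## VI. Conclusions

In an obstacle-free normed space of fixed dimension, separation of the initial positions and of the destinations is enough to combine synchronised straight-line motion, collision avoidance and a near-optimal bottleneck. The separation required does not grow with the number of agents. For Euclidean distances in dimension at least two, the best worst-case clearance at a factor $1+\varepsilon$ is of order $\sqrt\varepsilon\,\Delta$.

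Two questions remain open. The first is whether an assignment with the guarantee of Theorem 1 can always be found in polynomial time. The second is whether the constant in that theorem must depend on the dimension.

## Appendix A: Proof of Proposition 1

Let $\rho_0=\min_{i,j,k}\rho^k_{ij}>0$, $M=\max_{i,j}h_{ij}/\rho_0$ and $Z=[0,M]^{m+n}$. For $z=(\varphi,\psi)\in Z$, let $C_{ij}(z)\in[0,M]$ be the unique number with

$$\int_{\varphi_i}^{\varphi_i+C_{ij}(z)}\rho_{ij}^{k(\lambda)}\,d\lambda=h_{ij}.\tag{10}$$

If each coordinate of $z$ changes by at most $\delta$, the anchor changes on a set of measure at most $2n\delta$. The integrand lies in $[\rho_0,1]$, so the upper limit in (10) moves by at most $(2n+1)\delta/\rho_0$. Thus $C$ is continuous.

We use linear programming duality for the LSAP [1]. The least cost of an assignment for the matrix $C$ equals

$$\max\Big\{\sum_j\psi_j-\sum_i\varphi_i\ :\ \psi_j-\varphi_i\le C_{ij},\ \varphi_i\ge0\Big\}.\tag{11}$$

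For any optimal assignment and any maximiser, $\psi_j-\varphi_i=C_{ij}$ on assigned pairs and $\varphi_i=0$ for unassigned agents.

Some maximiser has $\min_i\varphi_i=0$. This is automatic if $m>n$, and if $m=n$ we subtract a constant from all potentials. Such a maximiser lies in $Z$, since $\psi_j\le M$ for all $j$ and $0\le\varphi_i\le\psi_j$ on assigned pairs.

Let $F(z)$ be the set of maximisers of (11) for $C(z)$ that lie in $Z$. It is non-empty and convex. The graph of $F$ is closed, because both $C(z)$ and the optimal value are continuous in $z$. Kakutani's theorem [19] states that a correspondence with these properties, from a non-empty compact convex subset of a Euclidean space to itself, has a fixed point $z\in F(z)$.

Let $\Pi$ be any optimal assignment for $C(z)$. Then $\psi_j\le\varphi_i+C_{ij}(z)$ for all pairs, with equality on $\Pi$. By (10), conditions (a) and (b) hold, and (c) was noted above. If $\kappa=0$, then $C(z)=h$, so $\Pi$ can be any minimiser for $h$. ∎

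## Appendix B: Proof of Proposition 2

For $\lambda\ge0$ define

$$f_i(\lambda)=e^{-\kappa\|x_i-x_{k(\lambda)}\|}\,\mathbf 1[\varphi_i\le\lambda],\qquad g_j(\lambda)=e^{-\kappa\|y_j-y_{k(\lambda)}\|}\,\mathbf 1[\lambda<\psi_j],$$

so that $\Omega_{ij}=\int f_ig_j$. Put $U=e^{\kappa\|x_i-x_{i'}\|}$ and $V=e^{\kappa\|y_j-y_{j'}\|}$. Wherever $f_i$ and $f_{i'}$ are both positive, their ratio lies in $[1/U,U]$. The same holds for $g_j$ and $g_{j'}$ with $V$.

If $i'$ is unassigned, then $\varphi_{i'}=0$, so $f_i\le Uf_{i'}$ everywhere. Hence $h_{ij}=\Omega_{ij}\le U\Omega_{i'j}\le Uh_{i'j}$, which is (4).

Now let $(i',j')\in\Pi$. Interchanging the two pairs in (3) amounts to replacing $(P,Q)$ by $(1/P,1/Q)$, so we may assume $\varphi_i\le\varphi_{i'}$. By (a) and (b), it suffices to find $P\in[U^{-3},U^3]$ and $Q\in[V^{-3},V^3]$ with

$$J(P,Q):=\int(f_i-Pf_{i'})(g_j-Qg_{j'})\le0 .$$

If $\psi_j\le\psi_{j'}$, then $f_i-f_{i'}/U\ge0$ and $g_j-Vg_{j'}\le0$ everywhere, so $J(1/U,V)\le0$.

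Otherwise $\varphi_i\le\varphi_{i'}\le\psi_{j'}<\psi_j$, and the integrand vanishes outside the intervals

$$I_1=[\varphi_i,\varphi_{i'}),\qquad I_2=[\varphi_{i'},\psi_{j'}),\qquad I_3=[\psi_{j'},\psi_j).$$

Put

$$D=(1-V^{-2})\int_{I_1}f_ig_j-(1-U^{-2})\int_{I_3}f_ig_j .$$

For $(P,Q)=(U^3,1/V)$ we bound the integrand as follows.

- On $I_1$, $f_{i'}=0$ and $g_{j'}\ge g_j/V$, so it is at most $(1-V^{-2})f_ig_j$.
- On $I_2$, its first factor is non-positive and its second is non-negative.
- On $I_3$, $g_{j'}=0$ and $f_{i'}\ge f_i/U$, so it is at most $(1-U^2)f_ig_j\le-(1-U^{-2})f_ig_j$.

Thus $J(U^3,1/V)\le D$. For $(P,Q)=(1/U,V^3)$, the same reasoning gives the bounds $-(1-V^{-2})f_ig_j$, $0$ and $(1-U^{-2})f_ig_j$ on the three intervals. Thus $J(1/U,V^3)\le-D$. One of the two choices has $J\le0$. ∎

## Appendix C: Proof of Proposition 3

Fix $(i,j)\in\Pi$ and put $L=|x_i-y_j|$. We may assume $L>1$. Write $a_k=x_k-x_i$, $b_k=y_k-y_j$ and $D_k=|x_k-y_j|^2$. We split the sum (5) into groups, count the groups, and bound each one by (6).

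*Grouping.* Give $\mathbb R^{2d}$ the norm $\|(a,b)\|=|a|+|b|$. Each $k\in\mathcal T$ receives a type and a vector $z_k$:

1. If $|x_i-y_k|\le1$, then $z_k=(0,b_k)$.
2. If $|x_i-y_k|>1$ and $D_k\le1$, then $z_k=(a_k,0)$.
3. If $|x_i-y_k|>1$ and $D_k>1$, then $z_k=(a_k,b_k)$.

For an integer $N\ge1$, shell $N$ consists of the indices with $N-1\le\kappa\|z_k\|<N$. For this shell put $R=N/\kappa$ and $\delta=1/(qR)$. Then $qR^2=289N^2$ and $\kappa\delta=1/(289N)\le1/4$. Split the ball of radius $R$ into at most $(1+4qR^2)^{2d}\le(1157N^2)^{2d}$ cells of diameter at most $\delta$.

For an index of type 3 in the shell, (2) and $|x_k-y_k|\le1$ give

$$1<D_k=L^2+|x_k-y_k|^2-|x_i-y_k|^2+2a_k\cdot b_k\le L^2+R^2/2 .$$

Split this range into at most $1+q(L^2-1)+145N^2$ intervals of length at most $1/q$.

A *group* consists of the indices that share a shell, a type and a cell, and for type 3 also an interval. Bernoulli's inequality gives $L^{q/2}\ge1+q(L^2-1)/4$. The number of groups in shell $N$ is therefore at most

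$$(1157N^2)^{2d}\big(3+145N^2+q(L^2-1)\big)\le148\cdot1157^{2d}\,N^{4d+2}\,L^{q/2}.\tag{12}$$

*Contribution of a group.* Let $S$ be a non-empty group in shell $N$, with $k^\pm$ from Lemma 1. For types 1, 2 and 3, let $(i',j')$ be $(i,k^+)$, $(k^-,j)$ and $(k^-,k^+)$ respectively. For types 1 and 2, $h_{i'j'}\le1$ by definition. For type 3,

$$\begin{aligned}|x_{k^-}-y_{k^+}|^2&=|x_{k^+}-y_{k^+}|^2+D_{k^-}-D_{k^+}-2b_{k^+}\cdot(a_{k^-}-a_{k^+})\\&\le1+1/q+2R\delta=1+3/q.\end{aligned}$$

In all cases, then, $h_{i'j'}\le(1+3/q)^{q/2}\le e^{3/2}$.

Let $k\in S$. Passing from $\rho^k_{ij}$ to $\rho^k_{i'j'}$ replaces each distance counted in $\|z_k\|$ by a distance of at most $\delta$, and leaves any other distance unchanged. Hence

$$\rho^k_{ij}\le e^{-\kappa\|z_k\|+2\kappa\delta}\,\rho^k_{i'j'}\le e^{3/2-N}\rho^k_{i'j'} .$$

By (6), $\sum_{k\in S}\ell_k\rho^k_{ij}\le e^{3-N}$.

*Summation.* By (5) and (12),

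$$L^q\le148\,e^3\,1157^{2d}\,L^{q/2}\sum_{N\ge1}N^{4d+2}e^{-N}\le K_d\,L^{q/2},$$

since the series is at most $e\,(4d+2)!$. Thus $L\le K_d^{2/q}$. ∎

## References

[1] R. Burkard, M. Dell'Amico, and S. Martello, *Assignment Problems*. SIAM, 2012.

[2] M. Turpin, K. Mohta, N. Michael, and V. Kumar, "Goal assignment and trajectory planning for large teams of interchangeable robots," *Autonomous Robots*, vol. 37, 2014.

[3] B. Gravell and T. Summers, "Concurrent goal assignment and collision-free trajectory generation for multiple aerial robots," *IFAC NAASS*, 2018.

[4] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SoCG*, 2018. arXiv:1801.01689.

[5] K. Solovey, J. Yu, O. Zamir, and D. Halperin, "Motion planning for unlabeled discs with optimality guarantees," arXiv:1504.05218, 2015.

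[6] T. Farhana, O. Filtser, and S. Goldshtein, "Unlabeled multi-robot motion planning with improved separation trade-offs," *SoCG*, 2026. arXiv:2603.19502.

[7] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *Int. J. Robotics Research*, vol. 33, 2014.

[8] B. Genest and D. Coeurjolly, "Scalable exact optimal transport assignments," arXiv:2612.22399, 2026.

[9] P. MacAlpine, E. Price, and P. Stone, "SCRAM: Scalable collision-avoiding role assignment with minimal-makespan for formational positioning," *AAAI*, 2015.

[10] T. A. Wood, M. Khoo, E. Michael, C. Manzie, and I. Shames, "Collision avoidance based on robust lexicographic task assignment," arXiv preprint, February 2020.

[11] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[12] C. E. Gutiérrez and A. Montanari, "$L^\infty$-estimates in optimal transport for non quadratic costs," arXiv:2106.02899, 2021.

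[13] D. Gale, "Equilibrium in a discrete exchange economy with money," *Int. J. Game Theory*, vol. 13, 1984.

[14] G. Demange and D. Gale, "The strategy structure of two-sided matching markets," *Econometrica*, vol. 53, 1985.

[15] G. Bouchitté, C. Jimenez, and M. Rajesh, "A new $L^\infty$ estimate in optimal mass transport," *Proc. Amer. Math. Soc.*, vol. 135, 2007.

[16] H. Jylhä and T. Rajala, "$L^\infty$ estimates in optimal mass transportation," arXiv:1508.05205, 2015.

[17] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[18] W. Lee, H. Kim, and J. Ahn, "Defect-free atomic array formation using the Hungarian matching algorithm," *Physical Review A*, vol. 95, 2017.

[19] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.
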